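# Weighted search in scenario trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a three-stage linear or convex quadratic program of size $n$, with a bounded number of variables and constraints at each node of its scenario tree, can be solved exactly and deterministically in $O(n\log\log n)$ arithmetic operations. The coefficients are arbitrary reals, and the stages may be linked by variables, by constraints, or by both. The same bound holds for any fixed number of stages if every non-leaf node has at least $\log^c n$ descendants, for a suitable constant $c$.

*Keywords:* Algorithms, linear programming, convex optimization, parametric search, treedepth.

## 1 Introduction

Megiddo's multidimensional search [12] gives linear-time algorithms for programs that fall apart into pieces of constant size once a few variables are fixed. We carry the technique to programs whose pieces are large but fall apart again, at the price of a factor $\log\log n$. Some definitions come first. Throughout, time means the number of arithmetic operations and comparisons on a real RAM, and logarithms are binary.

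Let $\lambda^*\in\mathbf R^d$ be an unknown point. To *resolve* an affine function $h$ is to find the sign of $h(\lambda^*)$. We use the following result of Agarwala and Fernández-Baca [1], who gave a simpler procedure for $d=2$ in [2].

**Theorem 1** *For fixed $d$ there are constants $\gamma,\delta>0$ and a deterministic algorithm* WEIGHTED-SEARCH *that takes $m$ affine functions on $\mathbf R^d$ with positive weights, together with an oracle that resolves any affine function. Using $O(m)$ time and at most $\gamma$ oracle calls, it either resolves functions carrying a fraction $\delta$ of the weight or finds a hyperplane through $\lambda^*$.*

Given an $n\times n$ matrix $M$ and a vector $q$, write $s(x)=Mx+q$. The *linear complementarity problem* (LCP) asks for $x\ge0$ with $s(x)\ge0$ and $x\cdot s(x)=0$. It is *monotone* if $u\cdot Mu\ge0$ for all $u$. The optimality conditions of a linear or convex quadratic program $\min\{\frac12y\cdot Qy+f\cdot y: Cy\ge b,\ y\ge0\}$ form a monotone LCP, with

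$$M=\begin{pmatrix}Q&-C^T\\ C&0\end{pmatrix},\qquad q=\begin{pmatrix}f\\-b\end{pmatrix}.$$

This LCP has one index for each variable and each constraint. Its solutions are the optimal primal-dual pairs.

A *scenario tree* for $M$, with $\ell$ *stages* and *width* $k$, is a rooted tree with $\ell$ levels, together with a partition of the indices among its nodes, such that

- each node holds between $1$ and $k$ indices, and
- $M_{ij}=0$ unless the nodes holding $i$ and $j$ lie on a common path from the root to a leaf.

The tree is part of the input, and $M$ is given by its nonzero entries. Multistage stochastic programs with nodes of bounded size have this form, as does any linear program whose variable-constraint incidence graph has bounded treedepth. Any number of constraints involving only a node and its ancestors can be attached to that node as leaves.

For fixed $k$, linear-time algorithms are known for two-stage problems such as those of Megiddo [12], Zemel [16], and Megiddo and Tamir [13]. For three or more stages, the best bounds we know have the form $n\log^c n$, where $c$ grows with $k$ and $\ell$. They are due to Cslovjecsek et al., for linking constraints [6] and for linking variables [7], and they rest on nested parametric search [5, 15]. A recent preprint [17] reports a strongly polynomial bound for general linear programs, of much higher degree.

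The weighted median curves of [2] show why the third stage is harder. Let $z$ be the root variable, and let a second-stage variable $y$ minimize $\sum_jw_j|y-f_j(z)|$, with each $f_j$ affine. Then $y$ follows the weighted median of the lines $y=f_j(z)$. Give weight $1$ to the lines $y=z-2j+2$ and $y=2j-z$ for $1\le j\le K$, and to the line $y=-1$. Add any number of horizontal lines with heights in $(0,1)$ and total weight below $1$. Over $0\le z\le2K$ the median zigzags between heights $0$ and $1$. So we cannot tell on which side of any added line $y$ lies until $z$ is confined to an interval of length less than $2$. That takes about $\log K$ oracle calls on $z$, whereas prune-and-search needs to discard a constant fraction of the input after $O(1)$ calls.

Call the subtrees rooted at the children of the root *blocks*. Let block $i$ have $n_i$ indices and $N_i$ non-leaf nodes, and put $L_i=\log(4n_i)$.

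**Theorem 2** *For fixed $k$ and $\ell\ge2$ there are a constant $c$ and a deterministic algorithm with the following property. Given a monotone LCP and a scenario tree for it with $\ell$ stages and width $k$, the algorithm finds a solution, or reports that there is none, in time*

$$O\Big(\sum_i\big(n_i\log L_i+N_iL_i^c\big)\Big).$$

**Corollary 3** *For fixed $k$ and $\ell$, the time is $O(n\log\log n)$ if (a) $\ell=3$, or (b) every non-leaf node has at least $\log^c n$ descendants.*

In case (a), $N_i\le1$. In case (b), the nodes of one level have disjoint subtrees, so $N_i\le\ell n_i/\log^cn$. Case (b) includes all sufficiently large complete trees with a common branching factor. For $\ell=2$, Theorem 2 gives linear time. We do not obtain linear time for three stages, and for unrestricted trees with four or more stages our bound remains $n\log^{O(1)}n$.

Several ingredients are borrowed. Making the oracle cheaper as the search proceeds is an idea of Frederickson [9]; see also [8]. We use Megiddo's parametric search [11] and Matoušek's simplicial partitions [10]. Matching the amount of preprocessing to the number of queries is familiar from work on linear programming queries, such as Chan's [4]. Our final averaging step is an exact form of the accuracy certificates of Nemirovski, Onn, and Rothblum [14].

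## 2 The algorithm

### 2.1 Evaluators

We first confine the variables to a box $[0,B]^n$. Index $i$ is *satisfied* if $s_i>0$ implies $x_i=0$ and $s_i<0$ implies $x_i=B$. A point $x$ of the box is a *$B$-solution* if all indices are satisfied. Equivalently, $s(x)\cdot(x'-x)\ge0$ for all $x'$ in the box.

**Observation 1** *Let $\bar x=\sum_a\mu_ax^a$ be a convex combination of points of the box. If $\sum_a\mu_a\,s(x^a)\cdot(x'-x^a)\ge0$ for all $x'$ in the box, then $\bar x$ is a $B$-solution. In particular, the $B$-solutions form a convex set.*

This holds because monotonicity makes $s(x)\cdot(x'-x)$ a concave function of $x$.

**Observation 2** *If the LCP has a solution $x^*$ with all entries less than $B$, then every $B$-solution $x$ has $s(x)\ge0$.*

Indeed,
$$0\le(s(x)-s(x^*))\cdot(x-x^*)\le\sum_is_i(x)(x_i-x_i^*).$$
No term of the last sum is positive, and a term with $s_i(x)<0$ would be negative. Note also that a $B$-solution with $s(x)\ge 0$ solves the LCP.

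Let $A$ and $S$ be disjoint sets of indices such that the rows and columns of $M$ in $S$ have no nonzero entries outside $A\cup S$. Write $\xi=(B,x_A)$. A *solution on $S$ at $\xi$* is a vector $x_S\in[0,B]^S$ that satisfies every index in $S$. Its *response* is $M_{AS}x_S$, its contribution to $s_A$.

An *evaluator* for $(A,S)$ is a deterministic procedure whose only access to $\xi$ is by resolving nonconstant affine functions of $\xi$, called *tests*. The tests are issued in rounds, and those in a round depend only on the answers from earlier rounds. We run an evaluator only at points with $B>0$ where none of its tests vanishes. The points leading to a given run therefore form an open polyhedron, the *cell* of the run. Each run outputs an affine map $\Phi$ and leaves a record, subject to the following requirement.

> **(E)** For every $\xi$ with $B>0$ in the closure of the cell, there is a solution $x_S$ at $\xi$ with response $\Phi(\xi)$. From the record, $x_S$ and $s_S$ can be computed in $O(|S|)$ time, each entry by $O(1)$ operations on $\xi$ and stored constants.

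The evaluator has *cost* $(t,p)$ if it takes at most $t$ time and $p$ rounds. By enlarging $t$ and $p$ we always arrange that $2\le t\le2^p$.

From here to the end of Section 2, $A$ is the set of root indices. The next lemma is proved in Section 3.

**Lemma 1** *Let $S_i$ be the index set of block $i$. After $O(n_i\log L_i)$ preprocessing time, $(A,S_i)$ has an evaluator of known cost $(t_i,p_i)$, where $p_i=O(L_i^c)$ and $t_ip_i^{3k}=O(n_i+N_iL_i^c)$.*

### 2.2 The search at the root

Put $d=|A|\le k$ and $z=x_A$. We treat $B$ as a symbol and compare rational functions of $B$ by their behavior as $B\to\infty$. The computation is then the one that would be performed for every sufficiently large real $B$, and we argue about it for such a $B$.

Ties are broken by perturbation. The *sign at $z$* of an affine function $h$ is the sign of $h(B,z+(\varepsilon,\varepsilon^2,\dots,\varepsilon^d))$ for small $\varepsilon>0$. It is nonzero whenever $h$ is nonconstant.

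A *sample* is a pair $(z,F)$ such that $z=x_A$ and $F=s_A(x)$ for some $x$ in the box that satisfies all indices outside $A$. A set of samples *covers* a set $R\subseteq[0,B]^d$ if, for every $z'\in R$, one of the samples has $F\cdot(z'-z)\ge0$. Our aim is to cover $[0,B]^d$.

The recursive procedure COVER receives a nonempty polytope $R\subseteq[0,B]^d$, of dimension $j$ say, and returns samples that cover it. It also receives a list of *live* blocks. Every other block is *finished*, meaning that we hold a run of its evaluator whose closed cell contains $\{B\}\times R$. We maintain the affine map

$$\Psi(z)=q_A+M_{AA}z+\sum_{i\text{ finished}}\Phi_i(B,z).$$

Initially $R=[0,B]^d$ and all blocks are live. A recursive call works on its own copies of the live list and of $\Psi$. Records are kept in persistent lists, so a sample can point to the runs that produced it.

If $j=0$, we run each live evaluator at the single point $z$ of $R$, add the outputs to $\Psi$, and return $(z,\Psi(z))$.

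If $j\ge1$, we shrink $R$ without changing its dimension, and we cover every part that is cut off. This is done by an oracle that treats an affine function $h$ as follows.

**Case 1:** $h$ does not take both positive and negative values on $R$. Then its sign is the same at all points of the relative interior of $R$. We return that sign.

**Case 2:** $h$ takes both. We call COVER on $R\cap\{h=0\}$, which has dimension $j-1$, and keep the samples returned. The points of $R$ that these samples fail to cover form a convex set that misses $\{h=0\}$. So $h$ has a single sign on this set; if the set is empty we choose the positive sign. We return this sign and replace $R$ by the corresponding closed half. The other half is covered.

Every answer remains correct, under our tie-breaking rule, throughout the relative interior of the current $R$. We may therefore use this oracle in WEIGHTED-SEARCH, in dimension $d+1$, and the signs it deduces are correct there too. The answers are consistent with an open set of points $\lambda^*$, so the second outcome of Theorem 1 never occurs.

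Give each live block the weight $u_i=t_ip_i^{3j}$, and let $U$ be the total weight at the start of the call. While live blocks remain, we execute phases $P=1,2,4,\dots$, each consisting of three steps.

**Step 1.** Start afresh the evaluators of all live blocks with $p_i\le P$.

**Step 2.** Advance these evaluators together for $P$ rounds. In each round, give every test of block $i$ the weight $u_i$. Apply WEIGHTED-SEARCH repeatedly to the unresolved tests until their total weight is at most $4^{-P}U$. A block with an unresolved test abandons its run and stays live.

**Step 3.** Declare finished every block that completed its run, and add its output to $\Psi$.

When no live block remains, (E) shows that $(z,\Psi(z))$ is a sample for every $z\in R$. Choose $z\in R$ with

$$\Psi(z)\cdot(z'-z)\ge0\quad\text{for all }z'\in R.\tag{1}$$

Such a point exists, by Brouwer's theorem applied to the map that sends $z$ to the point of $R$ nearest to $z-\Psi(z)$. This sample covers what is left of $R$. We return it together with the samples kept in Case 2.

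**Lemma 2** *The initial call to* COVER *takes $O(\sum_it_ip_i^{3k})+\log^{O(1)}n$ time.*

*Proof.* First leave aside the operations on polytopes and samples, and the constant overhead of each call. We show by induction on $j$ that a call then takes $O(U)$ time. This is clear for $j=0$, so let $j\ge1$.

A block that runs in phase $P$ has $t_i\le2^P$, so the tests in a round weigh at most $2^PU$. Hence $O(P)$ weighted searches suffice for a round, and $O(P^2)$ for the phase. The blocks that abandon their runs in this phase weigh at most $P4^{-P}U\le2^{-P}U$ in total.

It follows that, during a phase $P\ge2$, the live blocks with $p_i\le P/2$ weigh at most $2^{-P/2}U$. Every other live block has $p_i>P/2$. Therefore

$$U':=\sum_{i\text{ live}}t_ip_i^{3(j-1)}=\sum_{i\text{ live}}\frac{u_i}{p_i^3}\le2^{-P/2}U+\frac{8U}{P^3}=O(U/P^3).$$

The final bound holds trivially for $P=1$ as well. By induction, a recursive call takes $O(U')$ time. A weighted search makes $O(1)$ such calls and handles at most $U'$ tests, and the evaluators themselves take $O(U')$ time. So phase $P$ takes $O(P^2U')=O(U/P)$ time, and the sum over all phases is $O(U)$.

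No live block survives a phase with $P\ge\max_ip_i$ and $2^P>U$. By Lemma 1, then, $P$ never exceeds $\log^{O(1)}n$. The recursion has bounded depth. Thus the numbers of calls, of samples, and of inequalities defining any $R$ are all $\log^{O(1)}n$.

The operations left aside reduce to systems of weak and strict linear inequalities in $O(1)$ unknowns. For (1), we try each set of at most $d$ inequalities of $R$, asking that they be tight at $z\in R$ and that $\Psi(z)$ lie in the cone of their inner normals. All these systems can be solved by brute force in $\log^{O(1)}n$ time.

It remains to account for the symbol $B$. The evaluators and WEIGHTED-SEARCH manipulate only real coefficients. Each $R$ is defined by real affine functions of $(B,z)$. The systems for (1) thus have real matrices and right-hand sides affine in $B$, and their basic solutions give samples that are affine in $B$. Consequently all rational functions of $B$ that arise have bounded degree, and each operation on them takes constant time. ∎

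### 2.3 Proof of Theorem 2

We build the evaluators and call COVER. By Helly's theorem, at most $d+1$ of the samples $(z^a,F^a)$ already cover $[0,B]^d$. By the minimax theorem, there are convex weights $\mu_a$ on these samples such that

$$\sum_a\mu_aF^a\cdot(z'-z^a)\ge0\quad\text{for all }z'\in[0,B]^d.$$

We find the samples and the weights by brute force.

Using (E), we recover the full vectors $x^a$ and $s(x^a)$ in $O(n)$ time. Each $x^a$ satisfies all indices outside $A$, so the hypothesis of Observation 1 holds. Hence $\bar x=\sum_a\mu_ax^a$ is a $B$-solution, with $s(\bar x)=\sum_a\mu_as(x^a)$. By (E), the entries of both vectors are rational functions of $B$ of bounded degree.

If some $s_i(\bar x)$ is negative for large $B$, the LCP has no solution, by Observation 2. Otherwise $\bar x$ solves the LCP for all large $B$. We then substitute a real value of $B$ that exceeds Cauchy's root bound for every nonzero numerator and denominator of these entries. This preserves their signs and the identities among them. The running time follows from Lemmas 1 and 2. ∎

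## 3 Building the evaluators

Evaluators for $(A,S_1),\dots,(A,S_m)$, with the $S_j$ disjoint, combine into an evaluator for $(A,\bigcup_jS_j)$. We run them side by side and add their outputs. The times add, and the number of rounds is the maximum.

Two more constructions are needed. Section 3.1 moves an index from $A$ to $S$. Section 3.2 evaluates many leaves in sublinear time. Section 3.3 puts them together.

### 3.1 Eliminating an index

**Lemma 3** *Let $E$ be an evaluator of cost $(t,p)$ for $(A\cup\{e\},S)$, where $|A|=O(1)$. Suppose that row and column $e$ of $M$ have no nonzero entries outside $A\cup\{e\}\cup S$. Then $(A,S\cup\{e\})$ has an evaluator of cost $(O(tp^2),O(p^3))$.*

*Proof.* Write $y=x_e$ and $\xi=(B,x_A)$. A run of $E$ with output $\Phi$ expresses $s_e$ as the affine function

$$g(\xi,y)=q_e+M_{eA}x_A+M_{ee}y+\Phi_e(\xi,y).$$

Let $\eta$ be an affine function of $\xi$. To *probe* $\eta$ is to run $E$ twice, at $y=\eta(\xi)+\varepsilon$ and at $y=\eta(\xi)-\varepsilon$, for small $\varepsilon>0$. A test $h_0(\xi)+by$ is answered by resolving $h_0+b\eta$. If this function is identically zero, the answer is the sign of $\pm b$. Here and below, constant functions are resolved by inspection.

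Let $\Phi^\pm(\xi)$ and $g^\pm(\xi)$ be the results of the two runs after substituting $y=\eta(\xi)$. The probe ends by resolving $g^+$ and $g^-$. Whenever $\xi$ is in the closed cell of the new evaluator, $(\xi,\eta(\xi))$ is in the closed cells of both runs, so (E) applies to them.

We first probe $0$ and $B$. If $g^+\ge0$ at $0$, or $g^-\le0$ at $B$, we stop. Otherwise we maintain affine functions $\alpha<\beta$, initially $0$ and $B$, with $g^+<0$ at $\alpha$ and $g^->0$ at $\beta$.

Now we simulate $E$ for an unspecified $y\in(\alpha,\beta)$. In each round, the tests with $b=0$ are resolved directly. Every other test has a breakpoint $-h_0/b$. We sort the breakpoints together with $\alpha$ and $\beta$, using Batcher's network [3], and do a binary search among those strictly between $\alpha$ and $\beta$. After probing a breakpoint $\eta$, we set $\alpha=\eta$ if $g^+<0$. Failing that, we set $\beta=\eta$ if $g^->0$. Failing that too, we stop. If the search ends without stopping, every test in the round has a known sign on $(\alpha,\beta)$, and we go on to the next round.

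There are three possible endings.

**Case 1:** We stop at $\eta=0$ with $g^+\ge0$, or at $\eta=B$ with $g^-\le0$. The solution from that run satisfies $e$. We output $M_{Ae}\eta+\Phi_A^+$ or $M_{Ae}\eta+\Phi_A^-$, respectively.

**Case 2:** The simulation is completed. Its run is the run of $E$ for all $y\in(\alpha,\beta)$, including those just above $\alpha$ and just below $\beta$. So its affine function $g$ is negative at $\alpha$ and positive at $\beta$. The zero $y=\eta(\xi)$ of $g$ lies between them and is affine in $\xi$. We output $M_{Ae}\eta+\Phi_A(\xi,\eta)$.

**Case 3:** We stop at a breakpoint $\eta$ with $g^-\le0\le g^+$. Let $x_S^\pm$ be the solutions from the two runs. Put $\theta=-g^-/(g^+-g^-)$, or $\theta=0$ where $g^+=g^-=0$. By Observation 1, applied to $M_{SS}$, the vector $(1-\theta)x_S^-+\theta x_S^+$ is a solution on $S$. It makes $s_e=0$.

Although $\theta$ need not be affine in $\xi$, the response is. Let $a$ be the gradient of $\eta$ with respect to $x_A$. We claim that

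$$\Phi_A^+-\Phi_A^-=-(g^+-g^-)\,a.\tag{2}$$

Given (2), the response is $M_{Ae}\eta+\Phi_A^-+g^-a$, and this is our output.

To prove (2), take $\xi$ in the open cell. Obtain $\xi'$ by adding $\tau v$ to $x_A$, where $v\in\mathbf R^A$ and $|\tau|$ is small. Let $x$ be the vector on $A\cup\{e\}\cup S$ given by the $+$ run at $\xi$, and let $x'$ be the one given by the $-$ run at $\xi'$. Extend both by zeros. Monotonicity gives $(x'-x)\cdot M(x'-x)\ge0$. The indices in $S$ contribute $(x_S'-x_S)\cdot(s_S(x')-s_S(x))$ to this product. That is at most $0$, since both vectors satisfy these indices. The remaining indices therefore give

$$\tau\,(v,\,a\cdot v)\cdot\big(\Phi^-(\xi)-\Phi^+(\xi)\big)+O(\tau^2)\ge0.$$

As $\tau$ may have either sign, its coefficient vanishes for every $v$. Since $\Phi_e^+-\Phi_e^-=g^+-g^-$, this is (2) at $\xi$. Both sides of (2) are affine, so it holds everywhere.

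In all three cases the required weak inequalities persist on the closure of the cell. A solution is recovered from at most two runs of $E$, so (E) holds.

Since $\log t\le p$, the sorting takes $O(tp^2)$ time and $O(p^3)$ rounds in total. There are $O(p^2)$ probes, each taking $O(t)$ time and $O(p)$ rounds. ∎

### 3.2 The leaf query

We need the following form of Matoušek's partition theorem [10]. Let $D\ge2$ be fixed and let $2\le r\le\sqrt m$. In deterministic time $O(m\log r)$, any $m$ points in $\mathbf R^D$ can be divided into $O(r)$ classes of size $O(m/r)$, each enclosed in a relatively open simplex, so that every hyperplane crosses $O(r^{1-1/D})$ of the simplices. Here a hyperplane *crosses* a simplex if it meets the simplex without containing it.

**Lemma 4** *There is a constant $D$, depending only on $k$ and $\ell$, with the following property. Let $S$ consist of the indices of $m$ sibling leaves, let $A$ consist of the indices of their proper ancestors, and let $\rho\ge2$. After $O(m\log\rho)$ preprocessing time, $(A,S)$ has an evaluator that uses two rounds and*
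$$O\big(m^{1-1/(2D)}+m/\rho^{1/D}\big)$$
*time.*

*Proof.* Consider one leaf. Starting from the trivial evaluator for the empty set, at most $k$ applications of Lemma 3 give an evaluator of constant cost for this leaf. We list all its runs in constant time, discarding sequences of answers that no point produces.

Let $h_1,\dots,h_\kappa$ be the tests that occur in these runs. We pad the list with the constant function $1$, so that $\kappa$ is the same for all leaves. The signs $\sigma\in\{+,-\}^\kappa$ of these functions determine the run, and hence its output $\Phi_\sigma$. For impossible $\sigma$, set $\Phi_\sigma=0$.

Represent the leaf by the point of $\mathbf R^D$ that lists the coefficients of $h_1,\dots,h_\kappa$, padded with zeros if necessary. Leaves represented by the same point are treated as one, with their outputs added. For given $\xi$ and $j$, the condition $h_j(\xi)=0$ defines a hyperplane in $\mathbf R^D$.

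Apply the partition theorem with $r=\min(\rho,\sqrt m)$; fewer than four points are simply handled one by one. Intersect the closure of each simplex with a box containing all the points. This gives a polytope with $O(1)$ vertices, each of which again represents $\kappa$ affine functions. For every class and every $\sigma$, store the sum of $\Phi_\sigma$ over the class.

In the first round, the evaluator resolves all functions represented by the vertices. Call a class *settled* if there is no $j$ for which the $j$th functions of its vertices take both a positive and a negative value.

Fix a settled class and an index $j$, and suppose that these values are all nonnegative. For each leaf in the class, $h_j$ is a convex combination of the vertex functions, so it is nonnegative on the cell. The cell is open and $h_j$ is not identically zero, so $h_j$ is positive there. The nonpositive case is symmetric. Thus all leaves in a settled class share one known $\sigma$, and we look up their total output in constant time.

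The simplex of an unsettled class is crossed by one of $\kappa$ hyperplanes. Such classes therefore contain $O(m/r^{1/D})$ points in all. In the second round we resolve their tests individually and add in their outputs.

The time is $O(r+m/r^{1/D})$, which is within the stated bound. The record determines the run of every leaf, so (E) holds. ∎

### 3.3 Proof of Lemma 1

A block that is a single leaf has an evaluator of constant cost. In any other block $i$, we process the non-leaf nodes from the bottom up. At a node $v$ with $m_v$ leaf children, we apply Lemma 4 to those children, if there are any. We combine the result with the evaluators of the other children. Then we eliminate the indices of $v$ one at a time, by Lemma 3.

At most $k\ell$ eliminations are nested along any path, so the constants in (E) remain bounded. By induction, every evaluator in the block has $p=L_i^{O(1)}$ and $\log t=O(L_i)$, and each elimination multiplies the time by $L_i^{O(1)}$. Hence there is a constant $b\ge1$, independent of $\rho$, such that $p_i=O(L_i^b)$ and

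$$t_ip_i^{3k}=O\Big(L_i^b\sum_v\big(1+m_v^{1-1/(2D)}+m_v/\rho^{1/D}\big)\Big),$$

where $v$ ranges over the $N_i$ non-leaf nodes of the block.

Take $\rho=\lceil L_i\rceil^{bD}$. Since $\sum_vm_v\le n_i$, the preprocessing takes $O(n_i\log L_i)$ time. By distinguishing whether or not $m_v\ge L_i^{2bD}$, we see that

$$m_v^{1-1/(2D)}\le m_v/L_i^b+L_i^{2bD}.$$

Therefore $t_ip_i^{3k}=O(n_i+N_iL_i^c)$ with $c=b(2D+1)$. ∎

## References

[1] R. Agarwala and D. Fernández-Baca. Weighted multidimensional search and its application to convex optimization, *SIAM J. Comput.* 25 (1996), 83–99.

[2] R. Agarwala and D. Fernández-Baca. Weighted search in the plane, DIMACS Technical Report 94-47, 1994.

[3] K. E. Batcher. Sorting networks and their applications, *Proc. AFIPS Spring Joint Computer Conference* (1968), 307–314.

[4] T. M. Chan. Fixed-dimensional linear programming queries made easy, *Proc. 12th ACM Symposium on Computational Geometry* (1996), 284–290.

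[5] E. Cohen and N. Megiddo. Maximizing concave functions in fixed dimension, in: P. M. Pardalos, editor, *Complexity in Numerical Optimization* (1993), 74–87.

[6] J. Cslovjecsek, F. Eisenbrand, C. Hunkenschröder, L. Rohwedder, and R. Weismantel. Block-structured integer and linear programming in strongly polynomial and near linear time, *Proc. ACM-SIAM Symposium on Discrete Algorithms* (2021).

[7] J. Cslovjecsek, F. Eisenbrand, M. Pilipczuk, M. Venzin, and R. Weismantel. Efficient sequential and parallel algorithms for multistage stochastic integer programming using proximity, *Proc. European Symposium on Algorithms* (2021).

[8] D. Fernández-Baca and G. Slutzki. Optimal parametric search on graphs of bounded tree-width, *J. Algorithms* 22 (1997), 212–240.

[9] G. N. Frederickson. Optimal algorithms for tree partitioning, *Proc. ACM-SIAM Symposium on Discrete Algorithms* (1991), 168–177.

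[10] J. Matoušek. Efficient partition trees, *Discrete Comput. Geom.* 8 (1992), 315–334.

[11] N. Megiddo. Applying parallel computation algorithms in the design of serial algorithms, *J. Assoc. Comput. Mach.* 30 (1983), 852–865.

[12] N. Megiddo. Linear programming in linear time when the dimension is fixed, *J. Assoc. Comput. Mach.* 31 (1984), 114–127.

[13] N. Megiddo and A. Tamir. Linear time algorithms for some separable quadratic programming problems, *Operations Research Letters* 13 (1993), 203–211.

[14] A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure, *Math. Oper. Res.* 35 (2010), 52–78.

[15] C. H. Norton, S. A. Plotkin, and É. Tardos. Using separation algorithms in fixed dimension, *J. Algorithms* 13 (1992), 79–98.

[16] E. Zemel. An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems, *Information Processing Letters* 18 (1984), 123–128.

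[17] Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, preprint, arXiv:2612.15390, 2026.
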